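# The Overflow Match Kernel: Optimal Error Bounds for Partial Matching in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The pyramid match of Grauman and Darrell uses a Mercer kernel to approximate the optimal partial matching cost between feature sets in $[D]^d$, with expected distortion $O(d\log D)$. For sets of at most $N$ features, the method of Andoni, Indyk and Krauthgamer gives $O(\log N\log(dD))$. We introduce a Mercer kernel, the *overflow match*, with distortion $O\big(\log N\sqrt{\log(dD)}\big)$ whenever $dD\le N^{O(1)}$. Each set is processed on its own, in almost linear time. When $d$ and $N$ are polynomially related and $D\le N^{O(1)}$, this lowers the distortion from $O(\log^2N)$ to $O(\log^{3/2}N)$. We prove that in this regime no Mercer kernel does better, and that every histogram intersection kernel has distortion $\Omega(\log^2N)$.

**Keywords:** kernel, sets of features, partial matching, histogram pyramid, distortion

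## 1. Introduction

Images, shapes and documents are often described by unordered collections of local descriptors. Two such collections seldom have the same size, and the larger one may contain clutter. A natural way to compare them is to pair every feature of the smaller set $\mathbf X$ with a distinct feature of the larger set $\mathbf Y$, ignoring the rest. Write $\mathrm{OPT}(\mathbf X,\mathbf Y)$ for the least total $L_1$ length of such a pairing.

To use this comparison in a kernel method, one needs a positive semi-definite (Mercer) kernel that reflects it. The *cost* measured by a kernel $K$ is
$$\Delta_K(\mathbf X,\mathbf Y)=K(\mathbf X,\mathbf X)-K(\mathbf X,\mathbf Y).$$
A possibly random kernel has *distortion* $\alpha$ if
$$\mathrm{OPT}(\mathbf X,\mathbf Y)\le E[\Delta_K(\mathbf X,\mathbf Y)]\le\alpha\,\mathrm{OPT}(\mathbf X,\mathbf Y)\qquad\text{whenever }|\mathbf X|\le|\mathbf Y|\le N.$$
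Apart from an additive term $d|\mathbf X|$, the pyramid match cost of Grauman and Darrell (2007) is $\Delta_K$, where $K$ is the sum over levels $i$ of $d2^i$ times the level-$i$ histogram intersection. Their main result gives distortion $O(d\log D)$.

In this work we construct a Mercer kernel with distortion
$$O\Big(\log N\sqrt{\log(dD)}+\log(dD)\sqrt{\log N}\Big),\tag{1}$$
under a mild size condition stated in Section 3.1. Relative to $\log N\log(dD)$, this saves the square root of the smaller factor. If $\log^2N\le d\le N^{O(1)}$ and $D\le d^{O(1)}$, we show that the least distortion of any Mercer kernel is
$$\Theta\big(\log N\sqrt{\log d}\big),$$
whereas histogram intersection kernels require $\Omega(\log N\log d)$.

The gain comes from a difference between minima and products. Suppose that one set weights a bin by a small number and another set weights it by the reciprocal. An intersection credits a shared point with the smaller weight, while an inner product credits it with one. We let a set use large weights only where it is densely populated, and show that moving a feature disturbs these large weights at few scales.

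## 2. Related Work

In this section we review approximations to matching costs and the known limits on their accuracy.

Charikar (2002) and Indyk and Thaper (2003) used random hierarchical partitions to embed matching distances between equally sized sets into $L_1$. Grauman and Darrell (2007) extended the approach to partial matchings and to kernels. Andoni et al. (2008) obtained distortion $O(\log N\log(dD))$ in high dimensions. For a fixed pair of sets, with constant probability, this improves to $O(\log N\min\{\log N,\log(dD)\})$ (Backurs et al., 2020; see also Chen et al., 2022). These two bounds are stated for equal masses, but the underlying tree arguments also apply to partial matchings. They are the best published bounds we know for our problem, and Proposition 3 improves both.

Chen et al. (2022) obtain an $\tilde O(\log N)$ approximation for equally sized sets, using tree edge weights that depend on both inputs. Jayaram et al. (2024) obtain the same approximation with hash functions adapted to a data distribution. Neither work gives a Mercer kernel for partial matchings, but we use ideas from both. From Chen et al. we take the analysis of a tree edge through the average distance between the populations of its endpoints. We also use their observation that a neighborhood can grow quickly at only a few scales, which goes back to Fakcharoenphol et al. (2004). Our perturbed copies of a point resemble the Hamming neighbors that Jayaram et al. add to their sample.

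| Method | Factor | Mercer kernel | Partial matchings |
|---|---|---|---|
| Grauman and Darrell (2007) | $O(d\log D)$ | x | x |
| Tree of Andoni et al. (2008) | $O(\log^2N)$ | x | x |
| Chen et al. (2022) | $\tilde O(\log N)$ | | |
| Overflow match | $O(\log^{3/2}N)$ | x | x |

*Figure 1: Approximation guarantees when $dD\le N^{O(1)}$.*

Khot and Naor (2006) used cosets of linear codes to prove an $\Omega(d)$ lower bound for $L_1$ embeddings of transportation cost on $\{0,1\}^d$. Gartland et al. (2026) proved $\Omega(d\log D)$ on grids with $d\ge2$, for measures of unrestricted support. Section 7 places the Khot–Naor configuration at many scales and compares it with single points.

## 3. Approach

The kernel has three ingredients. Features are spread over a random tree of bins. Each bin retains a bounded number of them and passes the excess to its parent. The retained counts are then compared with weights that each set chooses for itself.

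### 3.1 Preliminaries

Features lie in $[D]^d=\{0,\dots,D-1\}^d$, with $D\ge2$. Sets are multisets, $+$ denotes their union, and logarithms have base two. Put $L=\max\{2,\lceil\log_8(dD)\rceil\}$. We assume
$$\log N\ge(\log L)^4,$$
which can always be arranged by increasing the bound $N$.

Let $k$ be the least power of two that is at least $\max\{3\log N,k_0\}$, where $k_0$ is a sufficiently large absolute constant. Define
$$Q=\min\{k,L\},\qquad H=\lceil\log_{64}Q\rceil,\qquad g_j=\frac{k}{16^{\max\{j,0\}}}\quad(j\le H),\qquad W=2^{g_H/16}.$$
Then $\sqrt Q\le8^H<8\sqrt Q$ and $g_H\ge k^{1/3}/16$. Since $\log L\le k^{1/4}$, a large $k_0$ ensures that the $g_j$ and $W$ are integers and that
$$W\ge(kL)^{10}.\tag{2}$$
Let $J$ be the least integer with $W^{J-1}\ge2N$. All implicit constants below are absolute.

### 3.2 The Overflow Match Algorithm

**Addresses.** A *bit of level $i$* is a random function $\beta:[D]^d\to\{0,1\}$. It is obtained by shifting a grid of side $L8^i$ uniformly at random and coloring its cells with independent fair coins. Two points at distance $\delta$ share a cell with probability between $1-\delta/(L8^i)$ and $e^{-\delta/(L8^i)}$. Hence
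$$\frac14\min\Big\{1,\frac{\delta}{L8^i}\Big\}\le\Pr[\beta(x)\ne\beta(y)]\le\frac{\delta}{2L8^i}.\tag{3}$$
Draw $B=200kL$ independent bits at each level $0,\dots,L+H+1$, for a total of $T\le600kL^2$ bits. By Eqn. 3,
$$\sum_{\beta\text{ of level}\ \ge s}\Pr[\beta(x)\ne\beta(y)]\le200k\delta/8^s.\tag{4}$$

An *address* assigns a value to each of the $T$ bits. A *node of level $i$* assigns a value to each bit of level at least $i$. The nodes form a tree under restriction, with the root at level $L+H+2$. Write $u^+$ for the parent of $u$ and $u^{++}$ for its grandparent.

**Copies.** For each set of $e\le J$ bits, a feature $z$ places $W^{J-e}$ *copies* at the address obtained from $(\beta(z))_\beta$ by flipping those bits. Every feature has the same number $M$ of copies, and
$$W^J\le M\le W^J(1+1/W)^T\le W^J(1+2T/W)\le2W^J.$$
Let $m_u(\mathbf Z)$ be the number of copies of features of $\mathbf Z$ under $u$. If $z$ disagrees with $u$ on $e$ bits, then
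$$W^{J-e}\le m_u(z)\le2W^{J-e}\ \text{ if }e\le J,\qquad m_u(z)=0\ \text{ otherwise}.\tag{5}$$
Two input sets together have at most $2NM\le8N^2W^2\le2^k$ copies.

**Overflow.** Fix a *scale* $s\in\{1,\dots,L\}$. At this scale, a node of level $s+j$ has *height* $j$. For $0\le j\le H$ and an *index* $a\in\{0,\dots,4\cdot16^j\}$, define the capacity
$$\theta_j(a)=\lfloor2^{(a-2)g_j}\rfloor .$$
It is zero for $a<2$ and a power of two otherwise. Since $g_{j-1}=16g_j$ for $1\le j\le H$,
$$\theta_{j-1}(\lfloor a/16\rfloor)\le2^{-g_{j-1}}\theta_j(a).\tag{6}$$
For a node $u$ of height $j$, define its *inflow* $f$ and its *retained count* $c$ by
$$f_{u,a}(\mathbf Z)=\begin{cases}m_u(\mathbf Z),&j=0,\\[2pt] \displaystyle\sum_{v:\,v^+=u}\Big(f_{v,\lfloor a/16\rfloor}(\mathbf Z)-\theta_{j-1}(\lfloor a/16\rfloor)\Big)_+,&j\ge1,\end{cases}$$
$$c_{u,a}(\mathbf Z)=\min\{f_{u,a}(\mathbf Z),\theta_j(a)\}.$$
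These definitions apply to any multiset of addresses. By induction on the height, $f_{u,a}\le m_u$, both $f$ and $c$ are nondecreasing as copies are added, and $f_{u,a}$ is nonincreasing in $a$.

**Weights.** Draw one further independent number $U$, uniform in $[1/2,1]$. A *block* $\gamma=(s,j,q,a)$ consists of a scale, a height $0\le j\le H$, a node $q$ of height $j+2$, and an index $2\le a\le4\cdot16^j$. Its histogram is
$$c_\gamma(\mathbf Z)=\big(c_{u,a}(\mathbf Z)\big)_{u:\,u^{++}=q},$$
whose entries sum to some $t_{\mathbf Z}\le m_q(\mathbf Z)$. Its threshold and weight are
$$\mu=2^{(a-U)g_j}\ge2^{g_j}\theta_j(a),\qquad w=w_j=\begin{cases}4^j/(2\cdot8^H),&j<H,\\1/2,&j=H.\end{cases}$$
Call $\mathbf Z$ *dense* in $\gamma$ if $m_q(\mathbf Z)\ge\mu$, and *sparse* otherwise. Let $I=\sum_u\min\{c_{u,a}(\mathbf X),c_{u,a}(\mathbf Y)\}$ be the intersection of the two histograms of the block. Define the symmetric function
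$$\kappa_\gamma(\mathbf X,\mathbf Y)=\begin{cases}w\,(I+\min\{t_{\mathbf X},t_{\mathbf Y}\}),&\text{both sparse},\\ I-(1-2w)\,t_{\mathbf X},&\mathbf X\text{ sparse, }\mathbf Y\text{ dense},\\ \big(I+(1-2w)^2\mu\big)/w,&\text{both dense}.\end{cases}$$
The *overflow match kernel* is
$$K(\mathbf X,\mathbf Y)=1280\Big(|\mathbf X\cap\mathbf Y|+\frac1M\sum_{\gamma=(s,j,q,a)}8^s\,\kappa_\gamma(\mathbf X,\mathbf Y)\Big).\tag{7}$$

### 3.3 Partial Match Correspondences

Let $\mathcal D_\gamma=t_{\mathbf X}-I=\sum_u(c_{u,a}(\mathbf X)-c_{u,a}(\mathbf Y))_+$. This counts the retained copies of $\mathbf X$ that find no partner in their bin. Substitution gives the cost measured by one block:
$$\Delta_{\kappa_\gamma}(\mathbf X,\mathbf Y)=\begin{cases}w\,\big(\mathcal D_\gamma+(t_{\mathbf X}-t_{\mathbf Y})_+\big),&\text{both sparse},\\ \mathcal D_\gamma,&\mathbf X\text{ sparse, }\mathbf Y\text{ dense},\\ \mathcal D_\gamma/w,&\text{both dense},\\ \big(t_{\mathbf X}+(1-2w)^2\mu\big)/w-I+(1-2w)t_{\mathbf Y},&\mathbf X\text{ dense, }\mathbf Y\text{ sparse}.\end{cases}\tag{8}$$
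Since $w\le1/2$, this cost is nonnegative, and
$$\Delta_{\kappa_\gamma}\ge\mathcal D_\gamma/2\qquad\text{if either set is dense in }\gamma\text{, or if }j=H.\tag{9}$$
If $\mathbf X\subseteq\mathbf Y$, the fourth case cannot occur and the other three vanish. Clutter in $\mathbf Y$ is therefore free, even when it changes the weights that $\mathbf Y$ uses.

## 4. Efficiency

We have $J=O(16^H)=O(k^{2/3})$ and $\log T=O(k^{1/4})$. The copies of one feature therefore occupy at most $(T+1)^J=2^{O(k^{11/12})}$ distinct addresses, which we store with multiplicities. Cell colors are drawn when first needed and kept in a dictionary shared by all inputs.

The retained counts are computed in upward passes over the occupied nodes. A block in which either set has no copies contributes zero to Eqn. 7, so a kernel value is obtained by merging two sorted lists. Preparing $\mathbf X$ takes time $O(d|\mathbf X|N^{o(1)})$, and comparing two prepared sets takes time $O((|\mathbf X|+|\mathbf Y|)N^{o(1)})$.

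## 5. Satisfying Mercer's Condition

**Proposition 1**

For every outcome of the random choices, the overflow match is a Mercer kernel.

**Proof:**

We use the unary encoding of histograms (Odone et al., 2005). The indicators $\mathbf 1_t$ of the intervals $[0,t]$ satisfy $\langle\mathbf 1_t,\mathbf 1_{t'}\rangle=\min\{t,t'\}$ in $L_2(\mathbb R)$. Fix a block and let $V(\mathbf Z)=(\mathbf 1_{c_{u,a}(\mathbf Z)})_u$, so that $\langle V(\mathbf X),V(\mathbf Y)\rangle=I$. Map
$$\mathbf Z\mapsto\begin{cases}w^{1/2}\,\big(V(\mathbf Z),\ \mathbf 1_{t_{\mathbf Z}}\big),&\mathbf Z\text{ sparse},\\ w^{-1/2}\,\big(V(\mathbf Z),\ -(1-2w)\mathbf 1_\mu\big),&\mathbf Z\text{ dense}.\end{cases}$$
A sparse set has $t_{\mathbf Z}<\mu$, so the inner product of the images is $\kappa_\gamma$ in every case. The term $|\mathbf X\cap\mathbf Y|$ is a histogram intersection. Thus Eqn. 7 is a positive combination of Mercer kernels. ∎

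## 6. Approximation Error Bounds

Fix $|\mathbf X|\le|\mathbf Y|\le N$ and an optimal partial matching, of cost $\mathrm{OPT}$. We first show that the kernel accounts for this cost, and then bound how far it can exceed it.

**Proposition 2**

We have $E[\Delta_K(\mathbf X,\mathbf Y)]\ge\mathrm{OPT}$. Moreover, $\Delta_K(\mathbf X,\mathbf Y)\ge\mathrm{OPT}$ with probability at least $1-1/k$.

**Proof:**

We build nested clusterings of the copies, show that the kernel counts the copies left unmatched by each clustering, and then bound the diameters of the clusters.

*Step 1: clusters.* Put $\mathbf Z=\mathbf X+\mathbf Y$, write $m_u=m_u(\mathbf Z)$, and discard the nodes with $m_u=0$. Below each level-0 node attach leaves of level $-1$, which group its copies by the exact location of their feature.

At scale $s$, call a node $u$ of height $j<H$ *attached* if
$$m_u>2^{-3g_j}m_{u^{++}}.$$
Nodes of height $H$ are never attached. Nodes of height $j\le0$ are always attached, since the total mass is at most $2^k$. Join each attached node to its parent. The copies in the leaves of one connected component form a *cluster*, and the clusters form a partition $P_s$.

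Increasing $s$ lowers heights and does not decrease $g_j$, so $P_s$ refines $P_{s+1}$. Let $P_0$ be the partition into leaves and $P_{L+1}$ the partition with one cluster. Writing $\mathbf X(A)$ for the number of copies of $\mathbf X$ in $A$, put
$$n_s=\sum_{A\in P_s}\big(\mathbf X(A)-\mathbf Y(A)\big)_+.$$
In particular, $n_0=M(|\mathbf X|-|\mathbf X\cap\mathbf Y|)$.

*Step 2: the kernel counts unmatched copies.* Fix $1\le s\le L$ and $A\in P_s$. Let $v$ be the top node of its component, of height $h$. Define
$$\lambda=\max\{\log m_v+3g_h,\ \log m_{v^+}\},\qquad a_j=\lfloor\lambda/g_j\rfloor\quad(0\le j\le h).$$
As $0\le\lambda\le4k$, these are valid indices, and $a_{j-1}=\lfloor a_j/16\rfloor$. Every integer that is at most $2^{\lambda-3g_j}$ is at most $\theta_j(a_j)$.

Run the overflow for $\mathbf X$, or for $\mathbf Y$, with these indices. The node $v$ has no excess, because $m_v\le2^{\lambda-3g_h}$. An unattached child $u$ of a node of the component has no excess either: if its height is $j$, then
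$$m_u\le2^{-3g_j}m_{u^{++}}\le2^{-3g_j}m_{v^+}\le2^{\lambda-3g_j}.$$
Thus no excess enters or leaves the component. Summing over its nodes $u$ of height $j(u)\ge0$ gives $\mathbf X(A)=\sum_uc_{u,a_{j(u)}}(\mathbf X)$, and likewise for $\mathbf Y$. Hence
$$\big(\mathbf X(A)-\mathbf Y(A)\big)_+\le\sum_u\big(c_{u,a_{j(u)}}(\mathbf X)-c_{u,a_{j(u)}}(\mathbf Y)\big)_+.\tag{10}$$

Terms with $a_{j(u)}<2$ are zero. We check that Eqn. 9 applies to the block $(s,j,u^{++},a_j)$ of every other term. This is immediate if $j=H$. If $u=v$ and $h<H$, then $v$ is unattached, so $\log m_{v^{++}}\ge\lambda$. If $j<h$, start from $\log m_{v^+}\ge\lambda-3g_h$ and apply the definition of attachment to the ancestors of $u$ of heights $h-1,\dots,j+1$. This gives
$$\log m_{u^{++}}\ge\lambda-3\sum_{r=j+1}^hg_r\ge\lambda-g_j/5.$$
In both cases one of the two sets has at least $2^{\lambda-g_j/5-1}\ge2^{(a_j-1/2)g_j}\ge\mu$ copies under $u^{++}$, so it is dense.

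Different components have different nodes. Summing Eqn. 10 therefore bounds $n_s$ by twice the total cost of the blocks of scale $s$. By Eqn. 7,
$$\Delta_K(\mathbf X,\mathbf Y)\ge\frac{640}M\sum_{s=0}^L8^sn_s.\tag{11}$$

*Step 3: diameters.* Fix $1\le s\le L$ and a copy $\xi$, specified by its feature and the bits it flips. We construct a random variable $\mathcal E_s(\xi)\ge0$ such that the cluster $A\in P_s$ containing $\xi$ satisfies
$$\operatorname{diam}A\le5\cdot8^{s+1}+2\mathcal E_s(\xi),\qquad E[\mathcal E_s(\xi)\mid\beta]\le8^s/W\ \text{ for every single bit }\beta.\tag{12}$$

For a height $-1-s\le j<H$, put $i=s+j+1$ and $\rho_j=8^ig_j/k$. For a node $p$ of height $j+2$, define
$$\varepsilon(p)=\frac{2^{6g_j}}{m_p^2}\sum_{u:\,u^+=p}\ \sum_{z,z'\in\mathbf Z}m_u(z)\,m_u(z')\,\big(\|z-z'\|_1-\rho_j\big)_+.$$
Suppose $u'$ is attached and has height $j$, parent $u$ and grandparent $p$. The distance between the centroids of the copies under $u'$ and under $u$ is at most the average distance between these two populations. Since $m_{u'}(z)\le m_u(z)$ and $m_{u'}m_u\ge2^{-6g_j}m_p^2$, this average is at most $\rho_j+\varepsilon(p)$.

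To estimate $\varepsilon(p)$, condition on $\beta$ and on all bits of level greater than $i$. This fixes every $m_p(z)$. If $z,z'$ differ on $r$ bits of level $i$, Eqn. 5 gives
$$\sum_{u:\,u^+=p}m_u(z)m_u(z')\le4m_p(z)m_p(z')(1+W^{-2})^{B-r}(2/W)^r\le8m_p(z)m_p(z')\,2^{-r}.$$
At least $B-1\ge160kL$ bits of level $i$ remain random. With $\delta=\|z-z'\|_1$, Eqn. 3 gives
$$E[2^{-r}]\le\exp\big(-20k\min\{L,\delta/8^i\}\big).$$
It follows that $(\delta-\rho_j)_+E[2^{-r}]\le8^i2^{-20g_j}$. For $\rho_j<\delta\le L8^i$, use $ye^{-20y}\le2^{-20y}$ with $y=k\delta/8^i>g_j$. For larger $\delta$, use $\delta\le8^L$. The conditional expectation of $\varepsilon(p)$ is thus at most $8^{i+1}2^{-14g_j}$.

Call a node $p$ of height $j+2$ a *candidate* if some ancestor $v$ of $\xi$, of height between $0$ and $H+1$, lies at or above $p$ and satisfies $m_p\ge2^{-4g_j}m_v$. There are at most $(H+2)2^{4g_j}$ candidates of this height, and the bits of level greater than $i$ determine them. Let $\mathcal E_s(\xi)$ be the sum of $\varepsilon(p)$ over the candidates of all heights. Then
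$$E[\mathcal E_s(\xi)\mid\beta]\le\sum_{j<H}(H+2)\,8^{s+j+2}\,2^{-10g_j}\le(H+2)\,8^{s+H+2}\,W^{-160}\le8^s/W.$$

If $u'$ is an attached node of height $j$ in the component of $\xi$, its grandparent $p$ is a candidate. Indeed, either $p$ is an ancestor of $\xi$ of nonnegative height, or $p$ lies in the component below its top $v$. In the latter case, if $j\ge0$, attachment along the path gives $m_p\ge2^{-3(g_{j+2}+\dots+g_{H-1})}m_v\ge2^{-4g_j}m_v$. If $j<0$, the same conclusion follows from $g_j=k$.

Each leaf of the component reaches the top using at most one edge of each height, and $\sum_j\rho_j\le8^{s+1}(2+1/7)$. The triangle inequality for the centroids now proves Eqn. 12.

*Step 4: a matching.* Process $P_0,P_1,\dots,P_{L+1}$ in order, matching as many remaining copies as possible within each cluster. After $P_s$, a cluster $A$ contains exactly $(\mathbf X(A)-\mathbf Y(A))_+$ unmatched copies of $\mathbf X$. At the end all copies of $\mathbf X$ are matched. Dividing by $M$ gives a fractional partial matching of the features, so the total length is at least $M\cdot\mathrm{OPT}$ by integrality of bipartite matching.

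If the optimal matching pairs $x$ with $y$, pair each copy $\xi$ of $x$ with its own copy $\xi'$ of $y$ that flips the same bits. Then $(\mathbf X(A)-\mathbf Y(A))_+$ is at most the number of copies $\xi\in A$ of $\mathbf X$ with $\xi'\notin A$. Matches made in $P_0$ have length zero, and the cluster of $P_{L+1}$ has diameter at most $8^L$. Therefore Eqn. 12 gives
$$\mathrm{OPT}\le\frac{320}M\sum_{s=0}^L8^sn_s+\mathrm{Err},\qquad \mathrm{Err}=\frac2M\sum_{s=0}^{L-1}\sum_\xi\mathbf 1[P_s\text{ separates }\xi,\xi']\;\mathcal E_{s+1}(\xi).$$

For $s\ge1$, separation requires some bit of level at least $s$ to differ on $x$ and $y$. By Eqns. 4 and 12, the corresponding term has expectation at most $1600k\|x-y\|_1/W$. The same bound holds for $s=0$, where separation requires $\|x-y\|_1\ge1$. Hence
$$E[\mathrm{Err}]\le3200kL\cdot\mathrm{OPT}/W\le\mathrm{OPT}/(2k).$$
Eqn. 11 gives $\Delta_K\ge2(\mathrm{OPT}-\mathrm{Err})$. The first claim follows by taking expectations, and the second by Markov's inequality. ∎

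**Proposition 3**

There is an absolute constant $C$ such that
$$E[\Delta_K(\mathbf X,\mathbf Y)]\le C\,\frac{kL}{\sqrt{\min\{k,L\}}}\;\mathrm{OPT}.$$
Moreover, with probability at least $0.9$,
$$\Delta_K(\mathbf X,\mathbf Y)\le C\,k\sqrt{\min\{k,L\}}\;\mathrm{OPT}.$$

**Proof:**

We bound the cost by an $L_1$ distance, which can be estimated by moving one copy at a time.

*Step 1: reduction to moves.* For a block $\gamma$, let $G(\mathbf Z)\in\{0,1\}$ indicate that $\mathbf Z$ is dense, and put
$$\Phi_\gamma(\mathbf Z)=\Big(w\,c_\gamma(\mathbf Z),\ \ G(\mathbf Z)\,c_\gamma(\mathbf Z)/w,\ \ G(\mathbf Z)\,\mu/w\Big).$$
Let $\Phi_s$ be the concatenation of these vectors over the blocks of scale $s$. Let $\mathbf X'$ consist of $\mathbf X$ together with the features of $\mathbf Y$ that the optimal matching does not use. We claim that
$$\Delta_{\kappa_\gamma}(\mathbf X,\mathbf Y)\le2\,\|\Phi_\gamma(\mathbf X')-\Phi_\gamma(\mathbf Y)\|_1.\tag{13}$$
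By monotonicity, $\mathcal D_\gamma\le\|c_\gamma(\mathbf X')-c_\gamma(\mathbf Y)\|_1$ and $G(\mathbf X)\le G(\mathbf X')$. Also $(t_{\mathbf X}-t_{\mathbf Y})_+\le\mathcal D_\gamma$. This settles the first and third cases of Eqn. 8, and the second when $\mathbf X'$ is dense. In the second case with $\mathbf X'$ sparse, we have $\mathcal D_\gamma\le t_{\mathbf X}<\mu$, and the last coordinate suffices. In the fourth case the cost is at most $(t_{\mathbf X'}+\mu)/w+\mu$, while the norm is at least $(t_{\mathbf X'}+\mu)/w$. This proves Eqn. 13.

*Step 2: moving one copy.* Fix the bits, a scale $s$, a multiset $S$ of addresses, and two further addresses $\xi,\xi'$. Let $u_j,u_j'$ be their ancestors of height $j$. If $u_0=u_0'$, then $\Phi_s(S+\xi)=\Phi_s(S+\xi')$. Otherwise let $h\ge0$ be the greatest height at which the ancestors differ. In this step, all masses and inflows refer to $S$. Call height $j$ *crowded* if
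$$1+\max\{m_{u_{j+2}},m_{u'_{j+2}}\}\ge2^{g_j-1}\min\{m_{u_0},m_{u_0'}\}.$$
We show that
$$E_U\|\Phi_s(S+\xi)-\Phi_s(S+\xi')\|_1\le O(1)\sum_{j=0}^{\min\{h+1,H\}}\Big(w_j+\frac{\mathbf 1[j\text{ crowded}]+1/g_j}{w_j}\Big).\tag{14}$$
In particular, the left side is always $O(\sqrt Q)$.

Call $(u_j,a)$ a *slot* of $\xi$ if adding $\xi$ increases $c_{u_j,a}$, necessarily by one. With $a_r=\lfloor a/16^{j-r}\rfloor$, this happens exactly when
$$f_{u_j,a}<\theta_j(a)\qquad\text{and}\qquad f_{u_r,a_r}\ge\theta_r(a_r)\ \text{ for all }0\le r<j.$$
Since $f_{u_j,a}\ge m_{u_0}-\sum_{r<j}\theta_r(a_r)$, Eqn. 6 shows that a slot satisfies
$$m_{u_0}\le2\theta_j(a).\tag{15}$$

Each address has at most 46 slots of each height. Height 0 has only five indices. For $j\ge1$, suppose $a<a'$ both give slots, and put $b=\lfloor a/16\rfloor$ and $b'=\lfloor a'/16\rfloor$. Then $f_{u_{j-1},b}\ge f_{u_{j-1},b'}\ge\theta_{j-1}(b')$, so
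$$\theta_j(a)>f_{u_j,a}\ge\theta_{j-1}(b')-\theta_{j-1}(b).$$
By Eqn. 6, $\theta_{j-1}(b')<2\theta_j(a)$. This forces $16b'\le a+30$, and hence $a'\le a+45$.

The difference in Eqn. 14 has three sources.

(a) *Blocks in which $G$ differs.* Such a block has $q\in\{u_{j+2},u'_{j+2}\}$, $j+2\le h$ and $m_q<\mu\le m_q+1$. Here $m_q\ge1$, since $\mu>1$. The coordinates involving $G$ contribute at most $2(m_q+1)/w_j$. The numbers $a-U$ are uniform on disjoint intervals of length $1/2$, so the expected number of such indices $a$ is at most
$$2\log(1+1/m_q)/g_j\le3/(m_qg_j).$$
These coordinates therefore contribute $O(1/(g_jw_j))$ at height $j$. All remaining differences come from slots of exactly one of $\xi,\xi'$. Each such slot contributes $w_j$, and a further $1/w_j$ if its block is dense for both multisets.

(b) *Slots of height $j\le h+1$.* If the block is dense, then $m_q+1\ge\mu\ge2^{g_j}\theta_j(a)$. By Eqn. 15, height $j$ is crowded. These slots are thus covered by Eqn. 14.

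(c) *Slots of height $j\ge h+2$.* By symmetry, suppose $(u_j,a)$ is a slot of $\xi$ but not of $\xi'$. As $u_j=u_j'$, there is a least $r<j$ with $f_{u_r',a_r}<\theta_r(a_r)$. We must have $u_r'\ne u_r$, so $r\le h$. The pair $(u'_r,a_r)$ is a slot of $\xi'$. Since $r+1<j$, Eqns. 6 and 15 give
$$m_{u_{r+2}}\ge f_{u_{r+1},a_{r+1}}\ge\theta_{r+1}(a_{r+1})\ge2^{g_r}\theta_r(a_r)\ge2^{g_r-1}m_{u_0'}.$$
So if any slot of this kind exists, some height $r\le h$ is crowded. All slots of this kind together contribute $O(\sum_{j>r}1/w_j)=O(1/w_r)$. This proves Eqn. 14.

*Step 3: moving one feature.* Fix a set $\mathbf Z_0$ of fewer than $N$ features, two points $x,y$ at distance $\delta>0$, and a scale $s^*\le L$. Let $R$ be the number of scales $s\le s^*$ with $8^s>k\delta$. We show that
$$\frac1M\sum_{s\le s^*}8^s\,E\|\Phi_s(\mathbf Z_0+x)-\Phi_s(\mathbf Z_0+y)\|_1=O\big(k\delta\,(\sqrt Q+R/\sqrt Q)\big).\tag{16}$$
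Move the copies of $x$ to the corresponding copies of $y$ one at a time, starting with the $W^J$ unflipped copies. Three contributions to Eqn. 16 need only the bound $O(\sqrt Q)$ per copy:

- Scales with $8^s\le k\delta$ contribute $O(k\delta\sqrt Q)$.
- At each other scale, two or more bits of level at least $s$ differ on $x,y$ with probability at most $(200k\delta/8^s)^2$. These events contribute $O(k\delta\sqrt Q)$ in total.
- Flipped copies form at most a $2T/W$ fraction of all copies. By Eqns. 2 and 4, they contribute $O(k\delta L\sqrt Q\,T/W)=O(\delta)$.

It remains to treat the unflipped copies, at one of the $R$ larger scales, when exactly one bit $\beta$ of level at least $s$ differs. Let its level be $s+h$. Let $e_i(z)$ count the bits of level at least $i$ on which $z$ and $x$ differ, and put
$$\sigma_i=\sum_{z\in\mathbf Z_0+x}W^{-e_i(z)}.$$
This sequence is nondecreasing in $i$ and lies in $[1,N]$. Thus $\sum_s\log(\sigma_{s+j+2}/\sigma_s)\le(j+2)\log N$ for every outcome. Setting $\pi_{s,j}=\Pr[\sigma_{s+j+2}\ge2^{g_j/2}\sigma_s]$, we obtain
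$$\sum_s\pi_{s,j}\le(j+2)\,16^j.\tag{17}$$

Let $S$ be the multiset of all other copies while an unflipped copy is moved. Let $u$ be the ancestor of its old or new address at a level $i\ge s$. The flipped copies of $x$ have not moved yet, and at least $W^{J-1}$ of them lie under $u$. For the old address, take those that flip only a fixed bit of level 0. For the new address, take those that flip only $\beta$. By Eqn. 5, each $z\in\mathbf Z_0$ has between $W^{J-e_i(z)-1}-1$ and $2W^{J-e_i(z)+1}$ copies under $u$. Since $W^{J-1}\ge2N$,
$$\tfrac12W^{J-1}\sigma_i\le m_u(S),\qquad m_u(S)+1\le2W^{J+1}\sigma_i.$$
So if height $j$ is crowded, then $\sigma_{s+j+2}/\sigma_s\ge2^{g_j}/(8W^2)$.

Replace $\beta$ by an independent bit of the same level, and call the resulting sequence $\sigma'$. Each term changes by a factor of at most $W$. Crowding therefore implies
$$\sigma'_{s+j+2}/\sigma'_s\ge2^{g_j}/(8W^4)\ge2^{g_j/2}.$$
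The event $\sigma'_{s+j+2}\ge2^{g_j/2}\sigma'_s$ is independent of $\beta$ and has probability $\pi_{s,j}$. Now sum Eqn. 14 over $\beta$, using Eqn. 4, and then over $s$, using Eqn. 17. The remaining contribution is at most
$$O(k\delta)\sum_s\sum_{h\ge0}8^{-h}\sum_{j\le\min\{h+1,H\}}\Big(w_j+\frac{\pi_{s,j}+1/g_j}{w_j}\Big)\le O(k\delta)\sum_{j=0}^H8^{-j}\Big(Rw_j+\frac{(j+2+R/k)\,16^j}{w_j}\Big).$$
For $j<H$, the summand is $O\big(2^{-j}[R/\sqrt Q+(j+2+R/k)\sqrt Q]\big)$. For $j=H$, it is $O\big(R/\sqrt Q+(H+2+R/k)2^H\big)$. Since $Q\le k$ and $(H+2)2^H=O(\sqrt Q)$, Eqn. 16 follows.

*Step 4: summing over the matching.* Transform $\mathbf X'$ into $\mathbf Y$ by moving one feature at a time along the edges of the optimal matching. Eqns. 7, 13 and 16, with $s^*=L$ and $R\le L$, give the first claim, because $|\mathbf X|-|\mathbf X\cap\mathbf Y|\le\mathrm{OPT}$.

For the second claim we may assume $\mathrm{OPT}\ge1$. Let $s^*$ be the largest scale with $8^{s^*}\le10^4k\cdot\mathrm{OPT}$. If $s^*<L$, Eqn. 4 shows that with probability at least $49/50$ no matched pair differs on a bit of level above $s^*$. In that event the larger scales contribute nothing.

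An edge of length $\delta>0$ has $R\le\min\{L,\log(\mathrm{OPT}/\delta)+O(1)\}$. By concavity, $\sum\delta\log(\mathrm{OPT}/\delta)\le\mathrm{OPT}\cdot\log N$, where the sum is over these edges. Hence $\sum\delta R=O(Q)\cdot\mathrm{OPT}$. By Eqn. 16, the scales up to $s^*$ contribute $O(k\sqrt Q)\cdot\mathrm{OPT}$ in expectation, and Markov's inequality completes the proof. ∎

Since $k=\Theta(\log N)$ and $L=\Theta(\log(dD))$, Propositions 1–3 establish Eqn. 1. The expectation $E[K]$ is a deterministic Mercer kernel with this distortion on all pairs at once.

## 7. Optimality of the Error Bounds

A *histogram intersection kernel* is a kernel $\sum_\omega\min\{\Psi_\omega(\mathbf X),\Psi_\omega(\mathbf Y)\}$, where the $\Psi_\omega$ are arbitrary nonnegative functions of a set. This class includes the pyramid match with any bins and any nonnegative weights on the intersections.

**Proposition 4**

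Let $\ell$ be the largest even integer with $\ell\le\min\{d,2\log N\}$. Suppose $\ell\ge40$, and put $\Lambda=\lfloor\log(d/\ell)\rfloor+1$. On sets of at most $N$ features from $\{0,1\}^d$, every Mercer kernel has distortion $\Omega(\ell\sqrt\Lambda)$, and every histogram intersection kernel has distortion $\Omega(\ell\Lambda)$.

**Proof:**

Let $K$ have distortion $\alpha$, replacing a random kernel by its expectation. Let $\phi$ be a Hilbert space feature map for $K$, and write $\phi(x)$ for $\phi(\{x\})$. For sets of equal size,
$$\|\phi(\mathbf Y)-\phi(\mathbf Y')\|^2=\Delta_K(\mathbf Y,\mathbf Y')+\Delta_K(\mathbf Y',\mathbf Y)\le2\alpha\,\mathrm{OPT}(\mathbf Y,\mathbf Y').\tag{18}$$
We use Parseval's identity on the cube, including its consequence $\sum_iE\|F(z)-F(z+e_i)\|^2=4\sum_v|v|\,\|\hat F(v)\|^2$, where $|v|$ is the Hamming weight.

Put $n=2^{\ell/2}\le N$. At most $2^{0.47\ell}\le n/2$ vectors of $\mathbb F_2^\ell$ have weight at most $\ell/10$. A uniformly random subspace of dimension $\ell/2$ contains a given nonzero vector with probability at most $1/n$. Choose $\mathcal C$ uniformly among the subspaces of dimension $\ell/2$ whose dual $\mathcal C^\perp$ has no nonzero vector of weight at most $\ell/10$. At least half of the subspaces qualify, so every $v\ne0$ has $\Pr[v\in\mathcal C^\perp]\le2/n$.

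Fix $b\in\{1,2,4,\dots,2^{\Lambda-1}\}$. Choose $\ell$ disjoint groups of $b$ coordinates uniformly at random. Let the linear map $\Gamma:\mathbb F_2^\ell\to\mathbb F_2^d$ send the $i$th basis vector to the indicator of the $i$th group, so that it multiplies distances by $b$. For independent uniform $x_0\in\mathbb F_2^d$ and $z,z'\in\mathbb F_2^\ell$, let $\mathbf Y$ and $\mathbf Y'$ be the translates of $\Gamma(\mathcal C)$ by $x_0+\Gamma z$ and $x_0+\Gamma z'$. Define
$$\chi_b=\sum_{y\in\mathbf Y}\phi(y)-\sum_{y\in\mathbf Y'}\phi(y),\qquad\psi_b=\phi(\mathbf Y)-\phi(\mathbf Y').$$

*The two vectors are correlated.* Since $\Delta_K(\{y\},\mathbf Y)=0$ for $y\in\mathbf Y$, and likewise for $\mathbf Y'$,
$$\langle\chi_b,\psi_b\rangle=\sum_{y\in\mathbf Y}\Delta_K(\{y\},\mathbf Y')+\sum_{y\in\mathbf Y'}\Delta_K(\{y\},\mathbf Y)\ge2nb\operatorname{dist}(z+z',\mathcal C).\tag{19}$$
This distance exceeds $\ell/10$ with probability at least $1/2$. Hence $E\langle\chi_b,\psi_b\rangle\ge nb\ell/10$.

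*The vector $\psi_b$ is short.* This step is the argument of Khot and Naor (2006). As a function of $z$, the vector $F(z)=\phi(\mathbf Y)$ is invariant under $\mathcal C$, so $\hat F$ is supported on $\mathcal C^\perp$. By Eqn. 18, $\|F(z)-F(z+e_i)\|^2\le2\alpha nb$. Therefore
$$E\|\psi_b\|^2=2E\sum_{v\ne0}\|\hat F(v)\|^2\le\frac{20}{\ell}\,E\sum_v|v|\,\|\hat F(v)\|^2\le10\alpha nb.\tag{20}$$

*The vectors $\chi_b$ cannot all be long.* As a function of $x_0$, the vector $\chi_b$ has zero Fourier coefficient at $v\in\mathbb F_2^d$ unless $\Gamma^{\mathsf T}v\in\mathcal C^\perp\setminus\{0\}$. In that case the coefficient has norm at most $2n\|\hat\phi(v)\|$, and more than $\ell/10$ groups meet the support of $v$.

The number $V$ of groups meeting the support satisfies $E[V(V-1)]\le\ell^2(b|v|/d)^2$. Thus $\Pr[V>\ell/10]\le200\min\{1,(b|v|/d)^2\}$. As $\mathcal C$ and $\Gamma$ are independent,
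$$E\|\chi_b\|^2\le1600\,n\sum_v\min\{1,(b|v|/d)^2\}\,\|\hat\phi(v)\|^2.$$
Over powers of two, $\sum_bb^{-1}\min\{1,(bt)^2\}\le4t$ for all $t\ge0$. Eqn. 18 for single points gives $\sum_v|v|\,\|\hat\phi(v)\|^2\le\alpha d/2$. Consequently
$$\sum_b\frac{E\|\chi_b\|^2}{b}\le3200\,n\alpha.\tag{21}$$

By Eqns. 19 and 20 and the Cauchy–Schwarz inequality, $E\|\chi_b\|^2\ge nb\ell^2/(1000\alpha)$. Summing over the $\Lambda$ values of $b$ and comparing with Eqn. 21 gives $\alpha^2=\Omega(\ell^2\Lambda)$. This is the first claim.

Now let $K$ be a histogram intersection kernel; if it is random, read the sum over $\omega$ as including the expectation. For $y\in\mathbf Y$, the equality $\Delta_K(\{y\},\mathbf Y)=0$ forces $\Psi_\omega(\mathbf Y)\ge\Psi_\omega(\{y\})$, and likewise for $\mathbf Y'$. For $\tau>0$, let $r$ and $r'$ count the points $y$ of $\mathbf Y$ and of $\mathbf Y'$ with $\Psi_\omega(\{y\})>\tau$. The equality in Eqn. 19 gives
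$$\langle\chi_b,\psi_b\rangle\le\sum_\omega\int_0^\infty\big(r\,\mathbf 1[r'=0]+r'\,\mathbf 1[r=0]\big)\,d\tau\le\sum_\omega\int_0^\infty(r-r')^2\,d\tau=\|\chi_b\|^2.$$
Thus $E\|\chi_b\|^2\ge nb\ell/10$, and Eqn. 21 gives $\alpha=\Omega(\ell\Lambda)$. ∎

If $\log^2N\le d\le N^{O(1)}$ and $D\le d^{O(1)}$, then $\ell=\Theta(\log N)$, and both $\Lambda$ and $L$ are $\Theta(\log d)$. The first bound of Proposition 4 then matches Eqn. 1.

## 8. Conclusions

The overflow match is a Mercer kernel on sets of unequal sizes that can be computed in almost linear time. For high-dimensional features in the range above, it approximates the partial matching cost with distortion $O(\log N\sqrt{\log d})$. This is optimal among Mercer kernels and cannot be attained by histogram intersection.

The guarantees are asymptotic, with large constants. They concern the matching cost rather than the inverse-distance similarity, and in low dimensions the bound $O(d\log D)$ can still be smaller. Unlike the pyramid match, a single draw of the kernel may underestimate the cost, with probability $O(1/\log N)$. It remains open whether the $N^{o(1)}$ overhead can be made polylogarithmic, and what the optimal dependence on $D$ is when $D$ is much larger than $d$.
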